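# Limits to scalable certification: LLM as Judge won't beat three times the data

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an LLM judge is usually measured by its sample efficiency factor $\tau$, the factor by which it reduces the variance of an unbiased estimate. Dorner, Nastl and Hardt showed that $\tau\le 2$ when the judge is no more accurate than the evaluated model. Many evaluations, however, must certify a claim with high confidence, and their cost is not determined by variance. We ask how much more a judge can be worth for this purpose. Our main result shows that, for binary scores and uniformly sampled labels, the savings in high-confidence certification are always below $\tau/(2-2\ln 2)\approx 1.63\,\tau$. The constant is optimal, and we find the exact best case for every value of $\tau$. At the evaluation frontier, a judge can beat twice the data, and the sharp limit is approximately $2.903$. Beyond binary scores, the frontier limit is unchanged and the general bound grows by at most an additive one, regardless of the claim or the number of possible scores.

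## 1 Introduction

Debiasing methods combine many cheap model judgments with a few expensive ground truth labels. Dorner et al. (2025) identified a basic limit of this approach. If true and proxy scores have correlation $\rho$, the best unbiased estimator multiplies the effective number of labels by at most $\tau=1/(1-\rho^2)$. At the *frontier*, where the evaluated model is at least as accurate as its judge, this factor is at most two.

Often, the purpose of an evaluation is to support a decision. A developer may need to certify that a failure rate is below a threshold, with a small probability of certifying wrongly. The cost of such a certificate depends on how easily the actual model can be told apart from every model that violates the claim. For a reliable model, a difference of half a percentage point can be a large relative change in the failure rate, and variance calculations become inaccurate.

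This leaves room for hope. A judge could look mediocre in terms of correlation and still be very good at ruling out false claims. In this work, we determine how much room there is. Certification can benefit more from a judge than estimation does, but only by a small universal factor.

### 1.1 Our contributions

We compare the best sequential test that has unlimited proxy scores with the best test that has none. We write $\tau_{\rm cert}$ for the largest ratio of their label costs over all claims, in the limit of high confidence.

- For binary scores, we prove $\tau\le\tau_{\rm cert}\le\Phi(\tau)$ for an explicit function $\Phi$. The upper bound is sharp for every $\tau$ (Theorem 4). It implies $\tau_{\rm cert}<\tau/(2-2\ln2)$, with the best possible constant (Corollary 5).
- At the frontier, the sharp limit is $\Phi(2)\approx2.903$ (Corollary 6). The factor two can fail already at 95% confidence (Proposition 2). It remains valid for certifying that a model falls *short* of a threshold (Proposition 7).
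- For scores in any finite set, $\tau_{\rm cert}\le1+\tau/(2-2\ln2)$ (Theorem 8). The frontier limit $\Phi(2)$ extends to such scores without loss (Theorem 9).

## 2 Formal setup and motivation

A random prompt yields a true score $s$ and a proxy $\tilde s$ with joint distribution $P$. Both take finitely many values, each with positive probability. The proxy may be a verdict, a confidence score, or the votes of a jury. None of our constants depend on the number of values. Expectations are under $P$ unless indicated otherwise.

We define the sample efficiency factor as
$$
\tau=\max_{a}\frac{\operatorname{Var}a(s)}{\mathbb E\operatorname{Var}(a(s)\mid\tilde s)}=\frac1{1-\rho^2},
$$
where $a$ ranges over non-constant functions and $\rho$ is the maximal correlation of $s$ and $\tilde s$. We assume $0<\rho<1$. For binary $s$, the number $\rho$ is the Pearson correlation between $s$ and the recalibrated proxy $\mathbb P(s=1\mid\tilde s)$. If $\tilde s$ is binary too, $\tau$ is the optimal factor of Dorner et al. with unlimited proxy samples. Following them, we write $b=\mathbb P(s=1)$ and $\mathrm{AG}=\mathbb P(s=\tilde s)$.

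### 2.1 The cost of a certificate is set by a divergence

We describe a claim by the set $H$ of score distributions for which it is false. For example, the claim $b>b_0$ corresponds to $H=\{\nu:\mathbb E_\nu s\le b_0\}$. We assume that $H$ is closed, contains a distribution with full support, and does not contain the true marginal $P_s$.

A *certifier* observes IID pairs $(s,\tilde s)$ and issues its certificate at a possibly randomized stopping time $T\le\infty$. To model unlimited proxy samples, we give it the marginal $P_{\tilde s}$ for free. It is *$\delta$-valid* if
$$
Q(T<\infty)\le\delta\quad\text{for all }Q\text{ with }Q_s\in H\text{ and }Q_{\tilde s}=P_{\tilde s}.
$$
Like unbiasedness in estimation, this requirement prevents the certifier from simply trusting the judge.

Let $n_{\rm J}(\delta)$ be the infimum of $\mathbb E T$ over $\delta$-valid certifiers. Let $n_{\rm GT}(\delta)$ be the same infimum over certifiers that only see ground truth scores. For a score distribution $\nu$, define
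$$
K(\nu)=\min\{\mathrm{KL}(P\|Q):Q_s=\nu,\ Q_{\tilde s}=P_{\tilde s}\}.
$$
The following is a standard consequence of sequential testing theory.

**Proposition 1.** *The label savings for the claim described by $H$ are*
$$
\tau(H):=\lim_{\delta\to0}\frac{n_{\rm GT}(\delta)}{n_{\rm J}(\delta)}=\frac{\min_{\nu\in H}K(\nu)}{\min_{\nu\in H}\mathrm{KL}(P_s\|\nu)}.
$$
*For binary scores and the claim $b>b_0$, every $\delta\in(0,1)$ satisfies*
$$
\frac{n_{\rm GT}(\delta)}{n_{\rm J}(\delta)}\le\tau(H)\left(1+\frac{\ln(b/b_0)}{\ln(1/\delta)}\right).
$$

We include a proof in Appendix B.6. Our main object is the *certification efficiency factor*
$$
\tau_{\rm cert}:=\sup_H\tau(H)=\sup_{\nu}\frac{K(\nu)}{\mathrm{KL}(P_s\|\nu)},
$$
where $\nu\ne P_s$ has full support. For the equality, take $H=\{\nu\}$ in one direction. In the other, evaluate $K$ at the minimizer of the denominator of $\tau(H)$.

### 2.2 A judge at the frontier can beat twice the data

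Consider a model that fails on 1% of prompts. Its judge flags 2% of the responses by setting $\tilde s=0$, including all the failures. Thus $\mathrm{AG}=b=0.99$ and $\tau=1.98$.

**Proposition 2.** *For this model and the claim $b>0.985$, we have $n_{\rm GT}(0.05)\ge3127$ and $n_{\rm J}(0.05)\le1289$. Moreover, $\tau(H)\ge2.86$.*

The certifier, given in Appendix B.7, bets on the true score plus a bonus of $1/\sqrt2$ for flagged responses. The bonus that minimizes variance would be $1/2$.

More generally, the sample efficiency factor never overstates the best savings available for certification.

**Proposition 3.** *For every judge, $\tau_{\rm cert}\ge\tau$.*

The proof is in Appendix B.8. The rest of the paper concerns the reverse inequality.

## 3 Certifying binary scores

### 3.1 Variance reduction limits the savings for every claim

For $\tau=1/(1-\rho^2)$, let $\Phi(\tau)$ be the unique solution $\Phi>1$ of
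$$
\Phi\ln\frac{\Phi}{\Phi-1}=A(\rho),\qquad A(\rho):=\frac1\rho-\ln\rho-\frac{1-\rho^2}{\rho^2}\ln(1+\rho).\tag{1}
$$
The function $\Phi$ is increasing. Our main result identifies it as the exact best case.

**Theorem 4.** *For binary scores and any proxy,*
$$
\tau_{\rm cert}\le\Phi(\tau).
$$
*For every $\tau>1$, there are binary judges with sample efficiency factor $\tau$, and claims of the form $b>b_0$, whose savings are arbitrarily close to $\Phi(\tau)$.*

| Savings for estimation, $\tau$ | 1.1 | 1.25 | 1.5 | 2 | 5 |
|---|---|---|---|---|---|
| Best case for certification, $\Phi(\tau)$ | 1.31 | 1.61 | 2.06 | 2.90 | 7.83 |

We prove Theorem 4 in Appendix B.1. The idea is to move gradually from $P$ to a distribution that violates the claim. Along a suitable path, the two divergences grow at rates whose ratio is the sample efficiency factor of the *current* distribution. That factor can rise at first, but must eventually fall back to one. The value $\Phi(\tau)$ is its largest possible running average.

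**Corollary 5.** *Let $C=1/(2-2\ln2)\approx1.629$. For binary scores, $\tau_{\rm cert}<C\tau$. No smaller constant works, since $\Phi(\tau)/\tau\to C$ as $\tau\to\infty$.*

See Appendix B.2 for the proof. A single correlation therefore determines $\tau_{\rm cert}$ to within a factor of $1.63$, however rare the model's failures are.

### 3.2 Savings at the frontier stay below three

Theorem 6 of Dorner et al. states that, for binary $s$ and $\tilde s$, the condition $0.5\le\mathrm{AG}\le b$ implies $\rho^2\le1/2$. Combining it with Theorem 4 gives the counterpart of their factor two.

**Corollary 6.** *If $s$ and $\tilde s$ are binary and $0.5\le\mathrm{AG}\le b$, then*
$$
\tau_{\rm cert}\le\Phi(2)\approx2.903,
$$
*where $\Phi(2)$ solves $\Phi\ln\frac{\Phi}{\Phi-1}=\sqrt2+\ln(2\sqrt2-2)$. The constant cannot be improved.*

The bound is informative at ordinary confidence levels. By Proposition 1, whenever $\delta\le0.05$ and $0.91\,b\le b_0<b$, the claim $b>b_0$ satisfies $n_{\rm GT}(\delta)<3\,n_{\rm J}(\delta)$.

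To see why two is exceeded, consider the example of Section 2.2. The hardest distribution to rule out has failures on about 71% of the flagged responses. It describes a worse model, and the judge is more accurate than *that* model. This effect is absent when the models to be ruled out are better than the actual one.

**Proposition 7.** *Under the assumptions of Corollary 6, every claim of the form $b<b_0$ has $\tau(H)\le2$.*

We prove both statements in Appendix B.3.

## 4 Beyond binary scores

Scores may be ratings, failure categories, or vectors of results for several models. Claims may then concern means, quantiles or rankings, and a claim can fail in many directions. Our next theorem shows that this freedom adds little.

**Theorem 8.** *For scores and proxies in arbitrary finite sets,*
$$
\tau_{\rm cert}\le1+\frac{\tau}{2-2\ln2}.
$$
*Equivalently, every distribution $\nu$ has a coupling $Q$ with $P_{\tilde s}$ such that*
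$$
\mathrm{KL}(P\|Q)\le\left(1+\frac{C}{1-\rho^2}\right)\mathrm{KL}(P_s\|\nu).
$$

The coefficient $C$ is optimal by Corollary 5. The proof, in Appendix B.4, views a certifier as placing a nonnegative bet $f(s)+g(\tilde s)$. Large values of $f$ can be truncated without reducing the advantage that has to be bounded. What remains is bounded, and can be controlled by its variance.

For general scores, we express the frontier by a passing score $s_0$ that the judge can never make less likely than failure:
$$
\mathbb P(s=s_0\mid\tilde s)\ge\tfrac12\quad\text{for every value of }\tilde s.\tag{2}
$$
For binary scores and proxies, $0.5\le\mathrm{AG}\le b$ implies (2) with $s_0=1$ (Appendix B.3). The condition allows the judge to distinguish perfectly between different kinds of failure.

**Theorem 9.** *If (2) holds, then $\tau_{\rm cert}\le\Phi(2)$, for any number of possible scores.*

The proof is in Appendix B.5.

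## 5 Related work

**Limits of debiasing.** Our question and the frontier condition come from Dorner et al. (2025). They analyze the control variate and prediction-powered estimators of Chaganty et al. (2018) and Angelopoulos et al. (2023a,b). Chen et al. (2026a) study efficient estimation with noisy judges. Chen et al. (2026b) use normal approximations to derive the rule that prediction-powered Wald tests need a fraction $1-\rho^2$ of the labels. Our results bound how far any valid sequential test can improve on this rule at high confidence.

**Certification with judges.** Feng et al. (2026) test failure rates using estimated judge error rates. Csillag et al. (2025) and Park et al. (2025) build sequential tests from prediction-powered bets. Closest to our setting, Zhou et al. (2026) optimize the labeling design for such bets and prove matching lower bounds within that class. They show that variance can be a poor guide to design, because a bet must remain nonnegative even on outcomes that never occur. That constraint is also central to our proofs. To our knowledge, no earlier work bounds the savings of all tests by a universal multiple of $\tau$.

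**Divergences and maximal correlation.** Proposition 1 uses classical ideas of Wald (1945); see Kaufmann et al. (2016) and Agrawal and Ramdas (2025) for modern versions. Lemma 10(a) is an instance of the known duality between reverse information projections and bets (Honda and Takemura, 2010; Larsson et al., 2025). Truncation is a familiar device in proofs of Poincaré-type inequalities.

Theorem 8 contrasts with strong data processing inequalities. The KL contraction coefficient can exceed $\rho^2$ (Anantharam et al., 2013), and its standard upper bounds in terms of $\rho^2$ deteriorate when some scores are rare (Makur and Zheng, 2015; Raginsky, 2016). Our comparison has no such dependence.

## 6 Discussion

Moving from estimation to certification can increase the value of a judge, but it does not change its order of magnitude. In particular, a sample efficiency factor below two, as Dorner et al. measured for most pairs of judges and models, limits the savings for high-confidence certification to less than three.

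Our results have three limitations. First, labels are sampled uniformly, so the bounds do not cover certifiers that choose which responses to label.

Second, we measure expected label cost. A fixed budget with a vanishing probability of failing to certify behaves differently. In the example of Section 2.2, seeing no unflagged failure among 300 labels certifies $b>0.97$ at level $0.05$, and this happens with probability one. No fixed number of ground truth labels alone achieves that.

Third, for general scores we obtain the optimal leading constant but not the exact curve. We expect that $\tau_{\rm cert}\le\Phi(\tau)$ holds for all finite score sets, and leave this open.

## References

- S. Agrawal and A. Ramdas (2025). On stopping times of power-one sequential tests: Tight lower and upper bounds. Preprint.
- V. Anantharam, A. Gohari, S. Kamath and C. Nair (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
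- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic (2023a). Prediction-powered inference. *Science*.
- A. Angelopoulos, J. Duchi and T. Zrnic (2023b). PPI++: Efficient prediction-powered inference. Preprint.
- A. Chaganty, S. Mussmann and P. Liang (2018). The price of debiasing automatic metrics in natural language evaluation. *ACL*.
- Y. Chen, S. Lu, S. Li, M. Guo and S. Li (2026a). Efficient inference for noisy LLM-as-a-judge evaluation. arXiv:2601.05420.
- Y. Chen, M. Guo and S. Li (2026b). Power analysis for prediction-powered inference. arXiv:2603.16041.
- D. Csillag, C. Struchiner and G. Goedert (2025). Prediction-powered e-values. *ICML*.
- F. Dorner, V. Nastl and M. Hardt (2025). Limits to scalable evaluation at the frontier: LLM as Judge won't beat twice the data. *ICLR*. arXiv:2410.13341.
- C. Feng, M. Shen, A. Balashankar, C. Gerner-Beuerle and M. Rodrigues (2026). Noisy but valid: Robust statistical evaluation of LLMs with imperfect judges. arXiv:2601.20913.
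- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- M. Larsson, A. Ramdas and J. Ruf (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*.
- A. Makur and L. Zheng (2015). Linear bounds between contraction coefficients for $f$-divergences. arXiv:1510.01844.
- S. Park, M. Zecchin and O. Simeone (2025). Adaptive prediction-powered AutoEval with reliability and efficiency guarantees. Preprint.
- M. Raginsky (2016). Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. *IEEE Transactions on Information Theory*.
- A. Wald (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*.
- D. Zhou, J. Xie and Y. Liu (2026). Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.

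## A Additional theoretical results

We write $\mathrm{kl}$ for the divergence between Bernoulli distributions. For $F\ge1$ and $y>-F$, let
$$
\varphi_F(y)=y-F\ln(1+y/F)=\int_0^1\frac{u\,y^2}{F+uy}\,du.\tag{3}
$$
Set $\varphi=\varphi_1$ and $\gamma=\varphi(1)=1-\ln2$, so that $C=1/(2\gamma)$. The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. By (3), $\varphi(y)/y^2$ is decreasing and $\varphi_F\le\varphi$.

For $x>0$, we have
$$
(1-x)y\le F\varphi(x-1)+\varphi_F(y),\tag{4}
$$
with equality at $x=F/(F+y)$. Indeed, the difference between the two sides is $F\varphi\big(x(1+y/F)-1\big)$.

### A.1 A dual formula

Call functions $f=f(s)\ge0$ and $g=g(\tilde s)\ge0$ *admissible* if $f+g>0$ on the support of $P$.

**Lemma 10.** *(a) Let $\nu$ have full support and put $r=\nu(s)/P_s(s)$. With maxima over admissible pairs,*
$$
K(\nu)=\max_{f,g}\big\{\mathbb E\ln(f+g)+1-\mathbb E_\nu f-\mathbb Eg\big\}
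=\max_{f,g}\mathbb E\big[(1-r)f-\varphi(f+g-1)\big].
$$
*(b) Let $F>1$. Suppose that for every admissible pair there is $c\in[0,1]$ with*
$$
\mathbb E\varphi(f+g-1)\ge\mathbb E\varphi_F(f-c).\tag{5}
$$
*Then $\tau_{\rm cert}\le F$.*

*Proof.* (a) The two objectives agree by the definition of $\varphi$. For feasible $Q$ with finite divergence, $\ln x\le x-1$ gives
$$
\mathbb E\ln\big((f+g)Q/P\big)\le\mathbb E_Q(f+g)-1.
$$
Hence the objective is at most $K(\nu)$.

Conversely, the product coupling has finite divergence, so a minimizer $Q^*$ is positive on the support of $P$. The constraints are linear. The KKT conditions therefore give multipliers with $f+g\ge P/Q^*$ on all pairs, with equality wherever $Q^*>0$. Here $P/Q^*$ is read as zero where $P=0$. Thus $\mathbb E_{Q^*}(f+g)=1$, and the objective equals $K(\nu)$. Since $\min f+\min g\ge0$, moving a constant between $f$ and $g$ makes both nonnegative.

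(b) Since $\mathbb Er=1$, inequality (4) gives
$$
\mathbb E[(1-r)f]=\mathbb E[(1-r)(f-c)]\le F\,\mathrm{KL}(P_s\|\nu)+\mathbb E\varphi_F(f-c).
$$
Now use (a) and (5). ∎

### A.2 The function $\Phi$ as a running average

The left side of (1) equals $1+\sum_{k\ge1}\Phi^{-k}/(k+1)$, which decreases from $\infty$ to $1$. Also, $A(1)=1$ and $A'(\rho)=-2\varphi(\rho)/\rho^3$. So $\Phi(\tau)$ is well defined and increasing.

For $u,x\ge1$, define
$$
L(u)=\frac1{1-\min\{\rho^2u,\,1/u\}},\qquad G(x)=\int_1^xL(u)\frac{u-1}{u}\,du.
$$
Integration gives
$$
G(x)=\begin{cases}-\ln x+\dfrac{1-\rho^2}{\rho^2}\ln\dfrac{1-\rho^2}{1-\rho^2x},&x\le1/\rho,\\[2mm] x-A(\rho),&x\ge1/\rho.\end{cases}\tag{6}
$$

**Lemma 11.** *For all $x\ge1$, we have $G(x)\le\Phi(\tau)\varphi(x-1)$. Equality holds at some $x^*>1/\rho$.*

*Proof.* The ratio $M(x)=G(x)/\varphi(x-1)$ is the average of $L$ over $[1,x]$ with weight $(u-1)/u$. Its derivative has the sign of $L(x)-M(x)$. Since $L$ increases strictly on $[1,1/\rho]$, we have $M>\tau$ and $M'>0$ on $(1,1/\rho]$. By (6), $M(x)\to1$ as $x\to\infty$.

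Hence $M$ attains its maximum $F$ at some $x^*>1/\rho$, where $F=L(x^*)=x^*/(x^*-1)$. Substituting $x^*=F/(F-1)$ into $x^*-A(\rho)=F(x^*-1-\ln x^*)$ gives (1). Thus $F=\Phi(\tau)$. ∎

## B Proofs

### B.1 Theorem 4

Let $e=\mathbb P(s=0\mid\tilde s)$, $\varepsilon=\mathbb Ee$ and $\theta_0=\nu(0)$. By exchanging the two scores, we may assume $\theta_0>\varepsilon$. The only property of $\rho$ we use is
$$
\operatorname{Var}e\le\rho^2\varepsilon(1-\varepsilon).\tag{7}
$$
We may also assume $0<e<1$. Otherwise, replace $e$ by $(1-\eta)e+\eta\varepsilon$, which preserves both marginals and (7), and let $\eta\to0$. The bound passes to the limit because $K$ is lower semicontinuous in $P$. Indeed, $K$ minimizes a jointly lower semicontinuous function over a fixed compact set.

**Step 1: A path of couplings.** For $\lambda\ge0$, define $q=q_\lambda(\tilde s)\in[e,1)$ by
$$
\lambda=\frac{q-e}{q(1-q)}=\frac{1-e}{1-q}-\frac eq.\tag{8}
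$$
The right side has positive derivative in $q$ and runs from $0$ to $\infty$. So $q$ is smooth in $\lambda$, and $\theta=\mathbb Eq$ increases strictly from $\varepsilon$ to $1$.

The distribution with proxy marginal $P_{\tilde s}$ and conditional failure probability $q$ has divergence $k=\mathbb E\,\mathrm{kl}(e,q)$ from $P$. Hence $K(\nu)\le k$ when $\theta=\theta_0$.

By (8), $dk=\lambda\,d\theta$ and $\theta-\varepsilon=\lambda\,\mathbb E[q(1-q)]$. Writing $\rho_\lambda^2=\operatorname{Var}q/(\theta(1-\theta))$, we obtain
$$
d\,\mathrm{kl}(\varepsilon,\theta)=\frac{\theta-\varepsilon}{\theta(1-\theta)}\,d\theta=(1-\rho_\lambda^2)\,dk.\tag{9}
$$

**Step 2: The correlation along the path.** Let $x=\frac{\theta(1-\varepsilon)}{\varepsilon(1-\theta)}$ be the odds ratio. We claim that, for $\lambda>0$,
$$
\rho_\lambda^2\le\min\{\rho^2x,\,1/x\}.\tag{10}
$$

For the first bound, note that $e/q=1-\lambda+\lambda q$ is increasing in $q$. It therefore has nonnegative covariance with $q$ under the probability measure with density $q/\theta$. This says $\mathbb E[eq]\ge(\varepsilon/\theta)\mathbb Eq^2$. Cauchy–Schwarz gives $\mathbb Eq^2/\theta^2\le\mathbb Ee^2/\varepsilon^2$. Subtracting one yields $\operatorname{Var}q/\theta^2\le\operatorname{Var}e/\varepsilon^2$, and (7) then gives $\rho_\lambda^2\le\rho^2x$.

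For the second bound, (8) implies $\lambda(1-q)\le1-e$, and so $\lambda(1-\theta)\le1-\varepsilon$. Therefore
$$
1-\rho_\lambda^2=\frac{\theta-\varepsilon}{\lambda\theta(1-\theta)}\ge\frac{\theta-\varepsilon}{\theta(1-\varepsilon)}=1-\frac1x.
$$

**Step 3: Integration.** In terms of $x$, we have $\mathrm{kl}(\varepsilon,\theta)=\ln(1-\varepsilon+\varepsilon x)-\varepsilon\ln x$. Its derivative is
$$
w(x)\frac{x-1}{x},\qquad\text{where }w(x)=\frac{\varepsilon(1-\varepsilon)}{1-\varepsilon+\varepsilon x}.
$$
The weight $w$ is positive and decreasing. Let $B(u)=\Phi(\tau)\varphi(u-1)-G(u)$, which vanishes at $1$ and is nonnegative by Lemma 11. Using (9), (10) and integration by parts,
$$
\Phi(\tau)\,\mathrm{kl}(\varepsilon,\theta)-k\ge\int_1^xw(u)B'(u)\,du=w(x)B(x)-\int_1^xw'(u)B(u)\,du\ge0.
$$
Taking $\theta=\theta_0$ proves the upper bound.

**Step 4: Sharpness.** Let the model fail with probability $\varepsilon$. Let the judge flag a set of probability $\mu=\varepsilon/(\rho^2+(1-\rho^2)\varepsilon)$ that contains all failures. The squared correlation is then $\varepsilon(1-\mu)/(\mu(1-\varepsilon))=\rho^2$.

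For small $\varepsilon$, consider the claim $b>1-x^*\varepsilon$, with $x^*$ from Lemma 11. Apply Lemma 10(a) with $f=s$ and $g=\rho\,\mathbb 1\{\tilde s=0\}$. As $\varepsilon\to0$,
$$
\min_{\nu\in H}K(\nu)\ge\varepsilon\ln\rho+(\mu-\varepsilon)\ln(1+\rho)+x^*\varepsilon-\rho\mu=\varepsilon\big(x^*-A(\rho)\big)+o(\varepsilon).
$$
This calculation only uses $\mu/\varepsilon\to\rho^{-2}$. Meanwhile,
$$
\min_{\nu\in H}\mathrm{KL}(P_s\|\nu)=\mathrm{kl}(\varepsilon,x^*\varepsilon)=\varepsilon\varphi(x^*-1)+o(\varepsilon).
$$
The ratio of the right sides tends to $\Phi(\tau)$, by (6) and Lemma 11. ∎

### B.2 Corollary 5

Since $\varphi(u)\ge\gamma u^2$ on $[0,1]$,
$$
A(\rho)-1=\int_\rho^1\frac{2\varphi(u)}{u^3}\,du\ge-\gamma\ln(1-1/\tau)=\sum_{k\ge1}\frac{\gamma}{k\tau^k}>\sum_{k\ge1}\frac{(C\tau)^{-k}}{k+1}.
$$
In the last step, the terms with $k=1$ agree. For $k\ge2$, we use $(2\gamma)^{k-1}<(k+1)/(2k)$, which follows from $2\gamma<0.62$. The left side of (1) is decreasing, so $\Phi(\tau)<C\tau$.

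As $\tau\to\infty$, the integral is asymptotic to $\gamma/\tau$. The left side of (1), minus one, is asymptotic to $1/(2\Phi)$. Thus $\Phi(\tau)/\tau\to C$, and Theorem 4 gives both assertions. ∎

### B.3 Corollary 6 and Proposition 7

Write $P_{ij}=\mathbb P(s=i,\tilde s=j)$. The condition $\mathrm{AG}\le b$ says $P_{00}\le P_{10}$. The condition $\mathrm{AG}\ge1/2$ then gives $P_{11}-P_{01}\ge P_{10}-P_{00}\ge0$. Hence $e\le1/2$ for both proxy values, which is (2).

In particular, $\mathbb E[e(1-e)]\ge\varepsilon/2$, recovering the bound $\tau\le2$ of Dorner et al. Theorem 4 now gives $\tau_{\rm cert}\le\Phi(2)$. For sharpness, use Step 4 of Appendix B.1 with $\mu=2\varepsilon$ and $\rho=1/\sqrt2$ in the calculation. This judge has $\mathrm{AG}=b$.

For Proposition 7, put $x=(1-b_0)/\varepsilon<1$. For any $p\in[0,1)$,
$$
\mathrm{kl}(p,xp)=p\int_x^1\frac{1-u}{u(1-up)}\,du
$$
lies between $p\,\varphi(x-1)$ and $p\,\varphi(x-1)/(1-p)$. The coupling with conditional failure probability $xe$ has mean score $b_0$. Its divergence satisfies
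$$
\mathbb E\,\mathrm{kl}(e,xe)\le2\varepsilon\varphi(x-1)\le2\,\mathrm{kl}(\varepsilon,x\varepsilon).
$$
Proposition 1 gives $\tau(H)\le2$. ∎

### B.4 Theorem 8

Let $F=1+C\tau$ and fix an admissible pair $f,g$. We verify (5).

**Step 1: Choosing the center.** For $c\in[0,1]$, let $D=(F-c)/(F-1)\ge1$ and $\bar f=\min\{f,D\}$. The continuous function $c\mapsto\mathbb E\bar f-c$ is nonnegative at $0$. It is nonpositive at $1$, where $D=1$. Fix $c$ with $\mathbb E\bar f=c$.

**Step 2: Truncation.** For $x\ge D$, we have $F+x-c\le Fx$, and hence
$$
\frac{d}{dx}\big[\varphi(x+g-1)-\varphi_F(x-c)\big]=\frac{F}{F+x-c}-\frac1{x+g}\ge0.
$$
It therefore suffices to prove (5) with $\bar f$ in place of $f$. Replacing $g$ by $\bar g=\min\{g,1\}$ can only decrease the left side, because $\varphi$ increases on $[0,\infty)$.

**Step 3: Comparing variances.** The variable $Y=\bar f+\bar g-1$ lies in $(-1,D]$ almost surely. Since $\varphi(y)/y^2$ is decreasing, and $\varphi(D)\ge D\varphi(1)$ by convexity, we have $\varphi(Y)\ge\gamma Y^2/D$. As $\bar g$ is a function of $\tilde s$,
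$$
\mathbb E\varphi(Y)\ge\frac\gamma D\,\mathbb E\operatorname{Var}(\bar f\mid\tilde s)\ge\frac{\gamma}{D\tau}\operatorname{Var}\bar f.
$$
On the other hand, $\bar f-c\ge-c$, so (3) gives
$$
\mathbb E\varphi_F(\bar f-c)\le\frac{\operatorname{Var}\bar f}{2(F-c)}=\frac{\operatorname{Var}\bar f}{2D(F-1)}=\frac{\gamma}{D\tau}\operatorname{Var}\bar f.
$$
This proves (5), and Lemma 10(b) applies. If $\nu$ lacks full support, the coupling statement is trivial, since $\mathrm{KL}(P_s\|\nu)=\infty$. ∎

### B.5 Theorem 9

Let $F=\Phi(2)$.

**Step 1: A scalar inequality.** We claim that, for $y\ge-1$, $v>-1$ and $y+v>-1$,
$$
\varphi(y+v)+\varphi(v)\ge\varphi_F(y).\tag{11}
$$
Put $x=F/(F+y)$ and $\bar x=\min\{x,\sqrt2\}$. Apply (4), with $1$ in place of $F$, to the pairs $(\bar x,y+v)$ and $(2-\bar x,v)$. Adding the results and using $(x-\bar x)y\ge-(x-\bar x)$ gives
$$
\varphi(y+v)+\varphi(v)\ge(1-x)y-\big[\varphi(\bar x-1)+\varphi(1-\bar x)+x-\bar x\big].
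$$
If $x\ge1$, the bracket equals $G(x)$ for $\rho^2=1/2$, by (6). Lemma 11 bounds it by $F\varphi(x-1)$. If $x<1$, then $\varphi(1-x)\le\varphi(x-1)$, so the bracket is at most $2\varphi(x-1)\le F\varphi(x-1)$. The equality case of (4) now gives (11).

**Step 2: Pairing failures with passes.** Fix an admissible pair. Set $c=\min\{f(s_0),1\}$ and $v=g+c-1$. By (2) and admissibility, $v>-1$ for every proxy value. Let
$$
\Delta=\varphi(f+g-1)-\varphi_F(f-c).
$$
When $s\ne s_0$, inequality (11) with $y=f-c$ gives $\Delta\ge-\varphi(v)$.

When $s=s_0$, we have $\Delta\ge\varphi(v)$. This is an equality if $f(s_0)\le1$. Otherwise $c=1$ and $v=g$, and it follows from $\varphi_F\le\varphi$ and the superadditivity of $\varphi$ on $[0,\infty)$.

Consequently,
$$
\mathbb E[\Delta\mid\tilde s]\ge\big(2\,\mathbb P(s=s_0\mid\tilde s)-1\big)\varphi(v)\ge0.
$$
This is (5), and Lemma 10(b) finishes the proof. ∎

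### B.6 Proposition 1

Let $\mathcal Q=\{Q:Q_s\in H,\ Q_{\tilde s}=P_{\tilde s}\}$, a compact set. Put $I(P')=\min_{Q\in\mathcal Q}\mathrm{KL}(P'\|Q)$ and $I=I(P)=\min_HK\in(0,\infty)$.

**Lower bound.** Let $Q$ attain $I$, and let $T$ be $\delta$-valid with $\mathbb ET<\infty$. Write $\Lambda_n$ for the log-likelihood ratio of $P$ to $Q$ after $n$ samples. A change of measure, Jensen's inequality and Wald's identity give
$$
\delta\ge Q(T<\infty)\ge\mathbb E\exp(-\Lambda_T)\ge\exp(-I\,\mathbb ET).
$$
Thus $n_{\rm J}(\delta)\ge\ln(1/\delta)/I$.

**Upper bound.** Let $d$ be the number of possible pairs and $\hat P_n$ the empirical distribution. Stop at the first $n$ with
$$
nI(\hat P_n)\ge\ln(1/\delta)+(d+2)\ln(n+1).
$$
The method of types gives $Q\big(n\,\mathrm{KL}(\hat P_n\|Q)\ge t\big)\le(n+1)^d\exp(-t)$. A union bound over $n$ shows that the rule is $\delta$-valid.

Fix $0<I'<I$. By lower semicontinuity, $I(\cdot)>I'$ on a neighborhood of $P$. Beyond a time $n_0=(1+o(1))\ln(1/\delta)/I'$, the event $T>n$ forces $\hat P_n$ outside this neighborhood. These probabilities are summable by Hoeffding's inequality, so $\mathbb ET\le n_0+O(1)$. Hence $n_{\rm J}(\delta)\sim\ln(1/\delta)/I$. The same two arguments with a constant proxy apply to $n_{\rm GT}$, proving the first assertion.

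**Finite confidence.** Suppose a nonnegative function $W$ of one observation has mean at most one under every $Q\in\mathcal Q$, and $\mathbb E\ln W>0$. Stop when the product of its values reaches $1/\delta$. Ville's inequality shows that this rule is $\delta$-valid. The overshoot of the log-product is at most $\max\ln W$, so Wald's identity gives
$$
\mathbb ET\le\frac{\ln(1/\delta)+\max\ln W}{\mathbb E\ln W}.\tag{12}
$$
For the claim $b>b_0$, take $W$ to be the likelihood ratio of Bernoulli$(b)$ to Bernoulli$(b_0)$. This gives
$$
n_{\rm GT}(\delta)\le\frac{\ln(1/\delta)+\ln(b/b_0)}{\mathrm{kl}(b,b_0)}.
$$
Dividing by the lower bound on $n_{\rm J}(\delta)$ proves the second assertion. ∎

### B.7 Proposition 2

We have $\mathrm{kl}(0.99,0.985)<0.00095802$. The lower bound in Appendix B.6, with a constant proxy, gives $n_{\rm GT}(0.05)\ge3127$.

With the judge, use
$$
W=\frac{s+\mathbb 1\{\tilde s=0\}/\sqrt2}{0.985+0.02/\sqrt2}.
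$$
Its mean is at most one under every $Q\in\mathcal Q$. Moreover,
$$
\mathbb E\ln W=0.01\ln\frac{1+\sqrt2}{2}-\ln\Big(0.985+\frac{0.02}{\sqrt2}\Big)>0.0027404,
$$
and $\max\ln W<0.5357$. By (12), $n_{\rm J}(0.05)\le1289$. Letting $\delta\to0$ in the same bounds gives $\tau(H)\ge2.86$. ∎

### B.8 Proposition 3

Choose $a=a(s)$ with mean zero, variance one and $\mathbb E\operatorname{Var}(a\mid\tilde s)=1/\tau$. For small $\eta>0$, define $\nu$ by $r=1-\eta a/\tau$. Take $f=\frac12+\eta a$ and $g=\frac12-\eta\,\mathbb E[a\mid\tilde s]$ in Lemma 10(a). This gives
$$
K(\nu)\ge\frac{\eta^2}{\tau}-\frac{\eta^2}{2\tau}+O(\eta^3),\qquad
\mathrm{KL}(P_s\|\nu)=\frac{\eta^2}{2\tau^2}+O(\eta^3).
$$
Letting $\eta\to0$ yields $\tau_{\rm cert}\ge\tau$. ∎
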